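# Signs versus Group Tests: Sharp Thresholds for Support and Superset Recovery in One-Bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superset technique for one-bit compressed sensing (1bCS) locates a sparse signal by treating each measurement as a group test, recording only whether it is zero. We determine how much this discards. For arbitrary real signals of sparsity $k=n^{\theta+o(1)}$, $0\le\theta<1$, we find the optimal number of nonadaptive measurements for non-universal recovery of the support, or of a superset of it, including the leading constant. For small $\theta$, a three-valued sign is worth $1.576\ldots$ group tests, strictly less than $\log_2 3$, and a two-valued sign is worth $0.860\ldots$ tests. For $\theta\ge0.41$, their values for exact recovery are one test and half a test. The lower bounds hold for every distribution over real matrices, and the upper bounds come with $O(n\log n)$-time decoders.

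## 1 Introduction

In 1bCS, a $k$-sparse vector $\mathbf x\in\mathbb R^n$ is observed through the signs of $m$ linear measurements. Flodin, Gandikota and Mazumdar [7] proposed finding a small superset of the support first and then estimating the signal inside it. Their first stage, and their scheme for non-universal support recovery, rest on one reduction: barring cancellation, a measurement is nonzero exactly when the corresponding group test is positive. They let the sign take three values, and note that two measurements with a two-valued sign simulate one such measurement.

The reduction never distinguishes a positive outcome from a negative one. This raises a question: *how many group tests is a sign measurement worth?* Counting outcomes suggests $\log_23$ tests for a three-valued sign and one test for a two-valued sign. We show that both guesses are too high, and we find the correct values at every sparsity exponent.

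**Prior Results.** Haupt and Baraniuk [8] showed that $O(k\log n)$ sign measurements suffice for non-universal support recovery. Li and Mazumdar [12] recently obtained sublinear decoding time with $O(k\log k\log n)$ measurements, again by testing only for zeros. Scarlett and Cevher [16] studied precise constants for noisy 1bCS with i.i.d. Gaussian matrices. For the universal problem, see [1, 13].

In group testing the optimal constant is known. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [5] proved that the threshold for exact recovery is
$$m_{\rm GT}=\max\Big\{k\log_2\frac nk,\ \frac{k\ln k}{\ln^22}\Big\},$$
and attained it in polynomial time by spatial coupling. McMorrow and Scarlett [14] found the threshold for supersets of size $k^{1+o(1)}$, and for some larger sizes when $0.409<\theta<1/2$.

To our knowledge, the best constants available for arbitrary real signals came from the reduction. It gives $m_{\rm GT}$ three-valued signs or $2m_{\rm GT}$ two-valued signs, against counting bounds of $k\log_3(n/k)$ and $k\log_2(n/k)$.

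**Our Results.** We close both gaps. Theorem 3, Corollary 4 and Theorem 8 give matching upper and lower bounds for every $\theta\in[0,1)$, for exact recovery and for supersets of every size $n^{\lambda+o(1)}\ge 2k$ with $\lambda<1$. Below the threshold, the success probability tends to zero. Table 1 shows three consequences for exact recovery.

1. For sparse signals, the reduction wastes a factor $1.576$ with three-valued signs and $1.720$ with two-valued signs.
2. The counting bound is never attained. The obstacle is that large entries of the signal hide a constant fraction of the smaller ones.
3. For $\theta\ge0.41$, the reduction of [7] is optimal to first order, as is its factor of two between the sign conventions.

Theorem 9 shows that the second phenomenon comes from unbounded dynamic range. In the random signal model of [7], a three-valued sign is worth the full $\log_23$ tests when $\theta\le0.288$.

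**Table 1: First-order thresholds for non-universal exact support recovery**

| Measurement | Sparse regime | Dense regime |
|---|---|---|
| Group test [5] | $k\log_2\frac nk$, $\ \theta\le0.409$ | $k\ln k/\ln^22$, $\ \theta\ge0.410$ |
| Three-valued sign* | $\frac{1}{1.576\ldots}k\log_2\frac nk$, $\ \theta\le0.295$ | $k\ln k/\ln^22$, $\ \theta\ge0.317$ |
| Two-valued sign* | $\frac1{0.860\ldots}k\log_2\frac nk$, $\ \theta\le0.277$ | $2k\ln k/\ln^22$, $\ \theta\ge0.300$ |
| Three-valued sign, known dynamic range* | $k\log_3\frac nk$, $\ \theta\le0.288$ | open |

*Proved here. Decimals are numerical evaluations. Definition 2 gives the exact thresholds for the second and third rows, including the intermediate values of $\theta$.

Several ingredients come from group testing. These are the split of a wrong support into its correct and incorrect parts [3], fixed column weights [11], code concatenation [9], a final clean-up of an almost correct estimate [5], and the use of correlation inequalities to find hidden items [2, 5, 15]. Tiny signal entries were used for a universal lower bound in [1].

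## 2 Definitions

We write $h$ for the binary entropy in nats, and "w.h.p." for "with probability $1-o(1)$." Row $t$ of a matrix $A$ *contains* $j$ if $A_{tj}\ne0$, and *meets* a set if it contains one of its elements. We treat three quantizers $Q$ together.

| $Q(y)$ | $g$ | $H(w)$ |
|---|---|---|
| $Q_0(y)=\mathbf 1[y\ne0]$ | $1$ | $h(w)$ |
| $Q_3(y)=\operatorname{sign}(y)\in\{-1,0,1\}$ | $1$ | $h(w)+(1-w)\ln2$ |
| $Q_2(y)=1$ if $y\ge0$, and $-1$ otherwise | $1/2$ | $h\big(\frac{1-w}2\big)$ |

An outcome is *active* if it differs from $Q(0)$. Thus $g$ is the fraction of the inputs $\pm1$ with an active outcome. Let $\mu_w$ be the law of $Q(\zeta)$, where $\zeta$ is $0$ with probability $w$ and a uniform sign otherwise. Then $H(w)$ is the entropy of $\mu_w$. It is concave and nonnegative, with $H(1)=0$.

**Definition 1.** A *scheme* is a random matrix $A\in\mathbb R^{m\times n}$ together with a decoder that sees $Q(A\mathbf x)$ and the random choices defining $A$. In **exact recovery**, the decoder must output $\operatorname{supp}(\mathbf x)$. In **$L$-superset recovery**, it must output a set of at most $L$ indices containing $\operatorname{supp}(\mathbf x)$. The *success probability* is the infimum, over $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|_0\le k$, of the probability that it does so.

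Throughout, $k\to\infty$ and $k=n^{\theta+o(1)}$ with $0\le\theta<1$.

- For exact recovery, put $L=k$, $\lambda=\theta$ and $\beta=\theta$.
- For superset recovery, assume $2k\le L=n^{\lambda+o(1)}$ with $\lambda<1$, and put $\beta=\min\{\theta,1-\lambda\}$.

**Definition 2.** For $q\in[0,1]$, let
$$R(q)=\inf_{0<\eta<1}\frac{q^{1-\eta}H(q^\eta)}{\eta},\qquad G(q)=g\,\ln q\,\ln(1-q),$$
with $G(0)=G(1)=0$. The *threshold constant* is $c^*=c_Q(1-\lambda,\beta)$, where
$$c_Q(\alpha,\beta)=\inf_{0<q<1}\max\Big\{\frac{\alpha}{R(q)},\frac{\beta}{G(q)}\Big\}.$$

We will show that the threshold is $c^*k\ln n$. The variable $q$ represents the probability that a row misses the support. Note that $R(0)=R(1)=0$. For $0<q<1$, substituting $w=q^\eta$ gives
$$R(q)=q\ln\frac1q\cdot\min_{q\le w<1}\psi(w),\qquad \psi(w)=\frac{H(w)}{w\ln(1/w)}.\tag{1}$$
The minimum exists because $\psi(w)\to\infty$ as $w\to1$.

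**Fact 1.** *(a) $G$ is concave, with maximum $G(1/2)=g\ln^22$.*

*(b) On $(0,1)$ we have $0<G\le R\le H$.*

*(c) $R$ is maximized at $q=1/e$ for $Q_2$ and $Q_3$, and at $q=1/2$ for $Q_0$.*

*Proof.* We use $-\ln(1-w)\le w/(1-w)$ and $-\ln w\le(1-w)/w$.

(a) These inequalities give
$$\frac{G''(w)}g=\frac{-\ln(1-w)}{w^2}+\frac{-\ln w}{(1-w)^2}-\frac2{w(1-w)}\le0,$$
and $G$ is symmetric about $1/2$.

(b) They also give $h(w)/(\ln w\ln(1-w))\ge(1-w)+w=1$. Since $H\ge gh$, we get $\psi(w)\ge-g\ln(1-w)/w$. The right side increases with $w$, so (1) yields $R\ge G$. Taking $w=q$ yields $R\le H$.

(c) For $Q_2$ and $Q_3$, the function $H$ decreases on $[1/e,1]$. Let $w_0$ minimize $\psi$ on $[1/e,1)$, so that $R(1/e)=\psi(w_0)/e$. If $q\le w_0$, then (1) gives $R(q)\le\psi(w_0)/e$. If $q>w_0$, then $R(q)\le H(w_0)\le\psi(w_0)/e$.

For $Q_0$, the function $w\ln w-(1-w)\ln(1-w)$ is concave on $[1/2,1]$ and vanishes at both ends. Hence $\psi\ge2$ there, and $R(1/2)=\ln2=\max H$. ∎

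Numerically, $w_0\approx0.412$ and $R(1/e)\approx1.0927$ for $Q_3$, while $w_0\approx0.529$ and $R(1/e)\approx0.5961$ for $Q_2$. Dividing by $\ln2$ gives $1.576$ and $0.860$. The sparse and dense regimes of Table 1 are those in which $q=1/e$ and $q=1/2$, respectively, are optimal.

## 3 Upper Bounds for Non-Universal Recovery

Call a vector *generic* if no nonempty signed sum of its nonzero entries vanishes. This is a signed version of Property 1 of [7]. We multiply the columns of every matrix below by independent uniform numbers in $[1,2]$. This amounts to rescaling the entries of $\mathbf x$, so we may assume that $\mathbf x$ is generic. Summing a generic vector over disjoint groups of coordinates gives a generic vector, supported on exactly the groups that meet the original support.

We begin with a small matrix that can be decoded by exhaustive search. Fix $q\in(0,1)$, put $\nu=\ln(1/q)$, and fix $0<\rho<R(q)/\nu$. For a large even integer $d$, set
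$$p=d^{-2},\qquad m_0=d^3,\qquad K=\Big\lfloor\frac{\ln q}{\ln(1-p)}\Big\rfloor\sim\nu d^2,\qquad N=\lceil Ke^{\rho d}\rceil.$$
Let $B\in\{0,\pm1\}^{m_0\times N}$ have independent columns, each uniform among the vectors with exactly $d/2$ entries $+1$ and $d/2$ entries $-1$.

**Lemma 2.** *There are numbers $\epsilon_d\to0$ such that the following hold for every generic $\mathbf z\in\mathbb R^N$ with $\|\mathbf z\|_0\le K$.*

*(a) With probability at least $1-\epsilon_d$, every $\mathbf z'\in\mathbb R^N$ with $\|\mathbf z'\|_0\le\|\mathbf z\|_0$ and $Q(B\mathbf z')=Q(B\mathbf z)$ has the same support as $\mathbf z$.*

*(b) For each $j\in\operatorname{supp}(\mathbf z)$, with probability at least $1-(1-q)^{gd}$, some row with an active outcome meets $\operatorname{supp}(\mathbf z)$ only in $j$.*

The proof is in Appendix A. We now combine many copies of $B$, keeping $d$ constant.

**Theorem 3.** *For every $c>c_Q(1-\theta,\theta)$, there is a scheme for exact recovery with at most $ck\ln n$ measurements, success probability $1-o(1)$, and decoding time $O(n\log n)$.*

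*Proof.* Choose $q$ and $\delta>0$ so that, with $R=R(q)$ and $G=G(q)$,
$$(1-5\delta)cR>1-\theta,\qquad(1-5\delta)cG>\theta.\tag{2}$$
Put $\rho=(1-\delta)R/\nu$, and let $d$ be a sufficiently large even constant. Set
$$b=\lceil(1+\delta)k/K\rceil,\qquad r=\lfloor ck\ln n/(bm_0)\rfloor.$$
Then $r=\Theta(\log n)$, and $rd\ge(1-\delta)\nu c\ln n$ for large $n$.

*The matrix.* There are $r$ independent layers, each consisting of $b$ blocks of $m_0$ rows. A layer draws its own $B$ and gives each coordinate an independent uniform *address* in $[b]\times[N]$. The address selects a block and a column of $B$. The coordinate receives that column in that block, and zeros in the rest of the layer. Each block therefore observes $Q(B\mathbf z)$, where the generic vector $\mathbf z$ sums the entries of $\mathbf x$ at each of the block's addresses.

*The decoder.*

1. In each block, find a sparsest vector consistent with the outcomes. If it has at most $K$ nonzero entries, list their addresses. A coordinate is *listed* in a layer if its address is.
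2. Let $\tilde S$ be the set of coordinates listed in at least $(1-\delta)r$ layers.
3. Call a layer a *witness* for $j$ if it has a row with an active outcome that contains $j$ and misses $\tilde S\setminus\{j\}$. Output all coordinates with at least $u$ witnesses, where $u$ is a constant chosen below.

Step 1 uses a finite lookup table independent of $n$, computable by linear programming. The other steps take $O(n\log n)$ time, since every column has $rd$ nonzero entries.

*One layer.* Let $S=\operatorname{supp}(\mathbf x)$ and $j\in S$. By a Chernoff bound, the block of $j$ receives more than $K$ elements of $S$ with probability $e^{-\Omega(d^2)}$. So $j$ is unlisted with probability at most $\epsilon'_d=\epsilon_d+e^{-\Omega(d^2)}$. A coordinate outside $S$ does not affect the outcomes, so it is listed with probability at most $K/N\le e^{-\rho d}$.

Call the layer *private* for $j\in S$ if some row with an active outcome meets $S$ only in $j$. Another element of $S$ shares the address of $j$ with probability at most $k/(bN)\le e^{-\rho d}$. By Lemma 2(b) and $R\ge G$,
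$$\Pr[\text{the layer is not private for }j]\le e^{-\Omega(d^2)}+e^{-\rho d}+e^{-Gd/\nu}\le e^{-(1-2\delta)Gd/\nu}.\tag{3}$$

*The first estimate.* Let $F$ be the set of coordinates outside $S$ that are listed in at least $(1-2\delta)r$ layers. For large $d$,
$$\mathbb E|S\setminus\tilde S|\le k2^r(\epsilon_d')^{\delta r}\le ke^{-r},\qquad \mathbb E|F|\le n2^re^{-(1-2\delta)\rho dr}\le n^{1-(1-5\delta)cR}.$$
By (2) and Markov's inequality, there is a constant $\gamma>0$ such that w.h.p. both sets have size at most $kn^{-\gamma}$. Call this event $\mathcal E$, and put $u=\lceil2/\gamma\rceil$.

*No false positives.* In any witness for $j\notin S$, the coordinate $j$ shares a block with an element of $S\setminus\tilde S$. That set and its addresses are independent of the addresses of $j$. Hence the probability that $\mathcal E$ holds and $j$ has at least $u$ witnesses is at most
$$r^u(kn^{-\gamma}/b)^u\le(rKn^{-\gamma})^u=o(1/n).$$

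*No false negatives.* By (2) and (3), a given $j\in S$ has fewer than $2u$ private layers with probability at most
$$r^{2u}e^{-(1-2\delta)Gd(r-2u)/\nu}\le n^{-(1-3\delta)cG+o(1)}=o(1/k).$$
A private layer is a witness unless $j$ shares its block with an element of $\tilde S\setminus S$.

For a set $I$ of $u$ layers, let $F_I$ consist of the coordinates outside $S$ that are listed in at least $(1-2\delta)r$ layers not in $I$. For large $n$ we have $\tilde S\setminus S\subseteq F_I\subseteq F$, and $F_I$ is independent of the layers in $I$. The probability that $|F_I|\le kn^{-\gamma}$ and $j$ shares a block with $F_I$ in every layer of $I$ is at most $(Kn^{-\gamma})^u$. A union bound over $I$ and $j$ shows that w.h.p. no $j\in S$ loses $u$ private layers in this way. So every $j\in S$ has at least $u$ witnesses. ∎

**Corollary 4.** *For every $c>c_Q(1-\lambda,\min\{\theta,1-\lambda\})$, the conclusion of Theorem 3 holds for $L$-superset recovery.*

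*Proof.* Suppose first that $\theta\le1-\lambda$. Partition $[n]$ into $n'=n^{1-\lambda+\theta+o(1)}$ groups of size at most $L/k$. Apply Theorem 3 to the vector of group sums, and output the union of the groups found. The new sparsity exponent is $\theta'=\theta/(1-\lambda+\theta)$. By homogeneity,
$$c_Q(1-\theta',\theta')\ln n'\sim c_Q(1-\lambda,\theta)\ln n.$$

If $\theta>1-\lambda$, then Fact 1 gives $c^*=(1-\lambda)/(g\ln^22)$, and the standard elimination decoder suffices. Take $\lceil(1+\epsilon)\log_2(n/L)\rceil$ layers. In each, assign every coordinate to one of $\lceil k/\ln2\rceil$ rows uniformly at random, with entry $1$. Discard all coordinates that lie in a row whose measurement is zero. For $Q_2$, detect zeros by also measuring the negative of each row.

No element of the support is discarded. Any other coordinate survives a layer with probability at most $1/2+o(1)$, so $o(L)$ of them survive all layers in expectation. Since $L\ge2k$, the output has size at most $L$ w.h.p. ∎

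**Remark.** The constant in the running time grows very quickly as $c$ approaches $c^*$. We do not claim that this decoder is practical.

## 4 Lower Bounds for All Matrices

Fix $c>0$, a sequence of deterministic real matrices with $m=\lfloor ck\ln n\rfloor$ rows, and deterministic decoders. We analyze them in the following *arrival model*, which describes a signal whose entries lie on widely separated scales.

Put $k'=k-k^{2/3}$. Give each coordinate an independent exponential *arrival time* $\tau_j$ of rate $k'/n$ and an independent uniform sign $\sigma_j$. Let $S_s=\{j:\tau_j\le s\}$. The support is $S_1$, and $|S_1|\le k$ w.h.p. The outcome of row $t$ is $y_t=Q(\sigma_jA_{tj})$, where $j$ is the earliest element of $S_1$ in that row. If there is none, then $y_t=Q(0)$.

We use the Efron–Stein inequality in the following form [4]. If $f$ is a function of independent variables and $f_j$ does not depend on the $j$th one, then
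$$\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2.\tag{4}$$

First we set aside the coordinates that influence too many rows. Put $\Gamma=\ln^2k$ and $D=m\Gamma^2/k$. Given $U\subseteq[n]$, let $P_t$ be the set of elements of $U$ in row $t$, and call the row *small* if $|P_t|\le\Gamma n/k$.

**Lemma 5.** *There is a set $U$ with $|U|\ge(1-1/\Gamma)n$ such that each $j\in U$ lies in at most $D$ small rows.*

*Proof.* Start with $U=[n]$, and repeatedly delete an element that lies in more than $D$ currently small rows. Once a row becomes small, it can lose at most $\Gamma n/k$ further elements. So there are at most $m\Gamma n/(kD)=n/\Gamma$ deletions. ∎

Fix this $U$. Let $q_t=\exp(-|P_t|k'/n)$, so that $P_t$ misses $S_s$ with probability $q_t^s$. Let $\bar q$ be the average of the $q_t$. In the next two lemmas, assume that $\bar q\to q\in[0,1]$.

**Lemma 6.** *If $cR(q)<1-\lambda$, the success probability in the arrival model tends to zero.*

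*Proof.* Choose $\eta\in(0,1)$ such that, with $s=1-\eta$,
$$c\,q^sH(q^\eta)<\eta(1-\lambda).\tag{5}$$
Let $\mathcal F$ record the times and signs of all coordinates in $S_s$ or outside $U$. Put $T=U\cap(S_1\setminus S_s)$. We bound the number of likely outcome vectors given $\mathcal F$.

Let $y_t^0$ be the outcome that row $t$ would have if no element of $U$ arrived. Define the following sets of rows.

- $I$ consists of the rows with $P_t\cap S_s=\emptyset$.
- $J\subseteq I$ consists of those with $P_t\cap T\ne\emptyset$.
- For $Q_2$ only, $J'\subseteq J$ consists of those in which the earliest $j\in P_t$ has $Q(\sigma_jA_{tj})\ne y_t^0$.

The data $\mathcal F$ determine $I$, the vector $\mathbf y^0$, and all outcomes outside $I$. On $I\setminus J$ we have $y_t=y_t^0$. On $J$, the outcome is $1$ for $Q_0$ and is $\pm1$ for $Q_3$. For $Q_2$, we have $y_t=y_t^0$ throughout $I\setminus J'$. So, given $\mathcal F$ and the sizes of these sets, the number of possible vectors $\mathbf y$ is at most
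$$\binom{|I|}{|J|},\qquad\binom{|I|}{|J|}2^{|J|},\qquad\sum_{i\le|J'|}\binom{|I|}{i}\tag{6}$$
for $Q_0$, $Q_3$ and $Q_2$, respectively.

Put $v=\frac1m\sum_tq_t^s$, so that $\bar q\le v\le\bar q^{\,s}$. Conditionally on the coordinates outside $U$, the means of $|I|$, $|J|$ and $|J'|$ are $mv$, $m(v-\bar q)$ and $m(v-\bar q)/2$. Rows that are not small contribute at most $me^{-s\Gamma k'/k}=o(m)$ to each mean.

Deleting a coordinate $j\in U$ changes the contribution of the small rows by at most $D$, and only if $j\in S_1$. By (4), that contribution has variance at most $kD^2=o(m^2)$. Hence all three sizes are within $o(m)$ of their means w.h.p.

Now apply the entropy bound on binomial coefficients to (6). The function $(a,v)\mapsto vH(a/v)$ is uniformly continuous on $0\le a\le v\le1$. It is nondecreasing in $v$, since $H$ is concave and $H(0)\ge0$. Thus w.h.p. $\mathbf y$ lies in a set $\mathcal Y$, determined by $\mathcal F$, with
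$$\ln|\mathcal Y|\le m\,vH(\bar q/v)+o(m)\le m\big(q^sH(q^\eta)+o(1)\big).$$

W.h.p. $|T|=(\eta+o(1))k$ and $|U\setminus S_s|\ge n/2$. Given $\mathcal F$ and $|T|$, the set $T$ is uniform in $U\setminus S_s$. It therefore lies in any fixed set of size at most $L$ with probability at most $(2L/n)^{|T|}$. A union bound over the decoder's outputs on $\mathcal Y$ bounds the success probability by
$$o(1)+\exp\Big(k\ln n\,\big[c\,q^sH(q^\eta)-\eta(1-\lambda)+o(1)\big]\Big),$$
which tends to zero by (5). ∎

The second obstacle is that some of the last arrivals may leave no trace in the outcomes.

**Lemma 7.** *If $cG(q)<\beta$, the success probability in the arrival model tends to zero.*

*Proof.* The hypothesis implies $\theta>0$, so $\Gamma=\Theta(\ln^2n)$ and $D=O(\ln^5n)$. This time put $\eta=\ln^{-10}n$ and $s=1-\eta$.

*Many coordinates are covered in expectation.* Let $U_0$ consist of the elements of $U$ that lie in no row with $|P_t|\le n/(k\ln^2n)$. Such rows contain $O(n/\ln n)$ elements of $U$ in total, so $|U_0|=(1-o(1))n$. If $j\in U_0\cap P_t$, then $P_t\setminus\{j\}$ meets $S_s$ with probability at least $1-q_t^{s'}$, where $s'=s(1-k\ln^2n/n)\to1$.

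For nonempty $P_t$, put $\omega_t=-\ln(1-q_t^{s'})$. For each $j\in U_0$, choose a sign $\sigma_j^*$ such that
$$\sum_{t\in\mathcal R_j}\omega_t\le g\sum_{t:\,j\in P_t}\omega_t,\qquad\text{where }\mathcal R_j=\{t\text{ small}:Q(\sigma_j^*A_{tj})\text{ is active}\}.$$
This is possible by averaging over the two signs. Let $C$ be the set of $j\in U_0$ such that $P_t\setminus\{j\}$ meets $S_s$ for every $t\in\mathcal R_j$.

Increasing events of independent variables are positively correlated, by Harris's inequality [4]. So $\Pr[j\in C]\ge\exp(-\sum_{t\in\mathcal R_j}\omega_t)$. Also, $g|P_t|\omega_t=\frac n{k's'}G(q_t^{s'})$. By Jensen's inequality, the concavity of $G$, and the convergence $\frac1m\sum_tq_t^{s'}\to q$,
$$\mathbb E|C|\ge|U_0|\exp\Big(-\frac{n}{|U_0|k's'}\sum_tG(q_t^{s'})\Big)\ge n^{1-cG(q)-o(1)}.$$

*Concentration.* For $l\in U$, let $\Delta_l\ge0$ be the decrease in $|C|$ when $l$ is deleted from $S_s$. Lemma 5 gives $\Delta_l\le D\Gamma n/k$. Each $j\in C$ is lost for at most one choice of $l$ per row of $\mathcal R_j$, so $\sum_l\Delta_l\le D|C|$. By (4) and $cG(q)<\theta$,
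$$\operatorname{Var}|C|\le D^2\Gamma\frac nk\,\mathbb E|C|=o\big((\mathbb E|C|)^2\big).$$
The event $j\in C$ is independent of $\tau_j$, so $\mathbb E|C\cap S_s|\le(k/n)\mathbb E|C|$. Hence $Z=C\setminus S_s$ has size at least $n^{1-cG(q)-o(1)}$ w.h.p.

Let $\mathcal E$ be the event that $P_t$ meets $S_s$ for every row that is not small. It fails with probability at most $me^{-s\Gamma k'/k}=o(1)$.

*Invisible arrivals.* Call $j\in Z$ *planted* if $\tau_j\le1$ and $\sigma_j=\sigma_j^*$. Reveal the identities, times and signs of all elements of $S_1$ that are not planted. This reveals $S_s$, and hence $Z$. Let $Z'$ consist of the unrevealed $j\in Z$ such that no row containing $j$ has its earliest revealed arrival in $(s,1]$.

We claim that $|Z'|\ge|Z|/2$ w.h.p. Condition on a value of $S_s\cap U$ satisfying $\mathcal E$. If $j\in Z\setminus Z'$, then either $\tau_j\le1$, which has probability at most $\eta$, or one of the following happens in one of the at most $D$ small rows $t$ containing $j$.

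- An element of $P_t$ arrives in $(s,1]$. This has probability at most $\eta\Gamma$.
- The first arrival from outside $U$ in row $t$ falls in $(s,1]$. This has probability at most $\sup_{a\ge0}(e^{-as}-e^{-a})\le\eta/(es)\le\eta$.

The total is at most $\eta+D\eta(\Gamma+1)=o(1)$, so Markov's inequality proves the claim.

On $\mathcal E$, the outcomes do not depend on which elements of $Z'$ are planted, or when they arrive. To see this, consider a row that meets $Z'$. If it also meets $S_s$, its outcome is already determined. Otherwise it contains no revealed arrival, it is small, and it belongs to no $\mathcal R_i$ with $i\in Z$. Every planted element in it then gives an inactive outcome, so its outcome is $Q(0)$ in all cases.

Finally, reveal the planted elements outside $Z'$ and their times. This fixes the decoder's output. The elements of $Z'$ are still planted independently, each with the same probability $\pi\sim\eta k/(2n)$, and w.h.p.
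$$\pi|Z'|\ge n^{\theta-cG(q)-o(1)}\to\infty.$$
Exact recovery requires guessing the planted subset of $Z'$, which succeeds with probability at most $(1-\pi)^{|Z'|}$. In superset recovery, $cG(q)<1-\lambda$ gives $|Z'|\ge2L$. A valid output then omits at least half of $Z'$, so it succeeds with probability at most $(1-\pi)^{|Z'|/2}$. Both bounds tend to zero. ∎

**Theorem 8.** *If $0<c<c^*$, every scheme with at most $ck\ln n$ measurements has success probability $o(1)$. This holds for exact recovery and for $L$-superset recovery, each with its own $c^*$.*

*Proof.* Pad the matrix with zero rows so that $m=\lfloor ck\ln n\rfloor$. Independently of the scheme, draw the arrival model and set
$$x_j=\sigma_je^{-M\tau_j}\mathbf 1[\tau_j\le1].$$
For fixed $n$, almost surely $Q(A\mathbf x)=\mathbf y$ for all sufficiently large $M$. Since $|S_1|\le k$ w.h.p., bounded convergence shows that the scheme's success probability is at most its success probability in the arrival model, plus $o(1)$.

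Suppose the latter does not tend to zero. Fixing the scheme's random choices and passing to a subsequence, we obtain deterministic matrices and decoders whose success probability is bounded away from zero, with $\bar q\to q$. Lemma 6 gives $cR(q)\ge1-\lambda$, so $0<q<1$. Lemma 7 gives $cG(q)\ge\beta$. Together these imply $c\ge c^*$, a contradiction. ∎

**Remark.** For $Q_0$ and $Q_3$, the proof works with every $\sigma_j=\sigma_j^*=1$. Their thresholds are therefore the same for nonnegative signals.

## 5 Signals of Known Dynamic Range

The *dynamic range* of $\mathbf x$ is the ratio of its largest to its smallest nonzero magnitude. The proof of Theorem 8 lets this ratio grow until the magnitudes of the matrix entries no longer matter. If a bound on it is known in advance, the matrix can instead decide which entry dominates each row.

**Theorem 9.** *Let $\kappa=\kappa(n)\ge1$ be arbitrary and known to the scheme. For signals of dynamic range at most $\kappa$, Theorem 3 holds with $R$ replaced by $H$ in the definition of $c_Q$.*

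The proof is in Appendix B. As a special case, we settle the sparse regime of the model in [7, Section 4.2].

**Corollary 10.** *Let $\mathbf x$ have a uniformly random support of size $k$ and be uniform on the unit sphere of those coordinates. If*
$$\theta\le\frac{\ln(3/2)}{1+\ln(3/2)}=0.288\ldots,$$
*then the threshold for exact recovery w.h.p. from three-valued signs, with a deterministic matrix, is $k\log_3(n/k)$.*

*Proof.* The nonzero entries are proportional to independent standard Gaussians, so their dynamic range is at most $k^2$ w.h.p. Apply Theorem 9 with $q=1/3$, where $H=\ln3$ and $G=\ln3\cdot\ln(3/2)$, and fix the matrix by averaging. Conversely, the success probability is at most $3^m/\binom nk$. ∎

We leave open the threshold in this model for larger $\theta$.

## Appendix A: Proof of Lemma 2

Let $S=\operatorname{supp}(\mathbf z)$ and $R=R(q)$. Asymptotic notation refers to $d\to\infty$ and is uniform in $\mathbf z$. Note that $(1-p)^K\ge q$.

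**Part (b).** Given column $j$, there are exactly $gd$ rows for which $Q(B_{tj}z_j)$ is active. Each meets $S\setminus\{j\}$ with probability at most $1-q$. The indicators of a uniform $d$-subset are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of variables [10]. So all $gd$ rows meet $S\setminus\{j\}$ with probability at most $(1-q)^{gd}$.

**Part (a).** We compare $B$ with the *i.i.d. model*, in which each entry independently equals $+1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. A column in this model has exactly $m_0p/2=d/2$ entries of each sign with probability at least $(m_0+1)^{-2}$, because this is its most likely type [6]. Conditioned on that event, it is distributed as a column of $B$. Therefore
$$\Pr[\mathcal A]\le(m_0+1)^{2a}\Pr\nolimits_{\rm iid}[\mathcal A]\quad\text{if $\mathcal A$ depends on $a$ columns.}\tag{7}$$

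Choose $\xi\in(0,1)$ with $(1-\xi)^2R/\nu>\rho$. For a nonempty $T\subseteq S$, write $\ell=|T|$ and $w=(1-p)^\ell\in[q,1)$. Let $I_T$ be the set of rows that miss $S\setminus T$.

In the i.i.d. model, $|I_T|$ is binomial with mean at least $m_0q/w\ge qd^3$. A Chernoff bound, (7), and a union bound over $T$ give
$$|I_T|\ge(1-\xi)m_0q/w\quad\text{for all }T,\tag{8}$$
except with probability $e^{O(d^2\ln d)-\Omega(d^3)}=o(1)$. By (1) and $\ln(1/w)\ge\ell p$, this implies
$$|I_T|H(w)\ge(1-\xi)m_0\frac R\nu\ln\frac1w\ge(1-\xi)\ell d\frac R\nu.\tag{9}$$

Suppose that $\mathbf z'$ violates (a). Then $T=S\setminus\operatorname{supp}(\mathbf z')$ is nonempty, and $T'=\operatorname{supp}(\mathbf z')\setminus S$ has size at most $\ell=|T|$. On $I_T$, the outcomes of $\mathbf z$ depend only on its entries in $T$, and those of $\mathbf z'$ depend only on its entries in $T'$.

Fix $T$, and condition on all columns outside $T$, assuming the inequality in (8) for this $T$. Let $V$ be the set of outcome vectors on $I_T$ produced by vectors with at most $\ell$ nonzero entries, all outside $S$. A system of $m_0$ linear forms in $\ell$ variables has at most $\sum_{i\le\ell}2^i\binom{m_0}i\le(2m_0+1)^\ell$ sign patterns. Hence
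$$|V|\le(N+1)^\ell(2m_0+1)^\ell=e^{\rho\ell d+O(\ell\ln d)}.$$
We bound the probability that the true outcome vector $(y_t)_{t\in I_T}$ lies in $V$.

Let the columns in $T$ follow the i.i.d. model. By genericity and symmetry, these outcomes are independent with law $\mu_w$. The variables $X_t=-\ln\mu_w(y_t)$ are nonnegative with mean $H(w)$. The ratio $(\mathbb EX_t)^2/((1-w)\mathbb EX_t^2)$ is positive and continuous on $[q,1)$, and tends to $g$ as $w\to1$. It is therefore bounded below. Also, $1-w\ge q\ell p$.

The lower-tail bound for nonnegative variables, which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge 0$, now gives
$$\Pr\nolimits_{\rm iid}\Big[\sum_{t\in I_T}X_t\le(1-\xi)|I_T|\,\mathbb EX_t\Big]\le\exp\Big(-\frac{\xi^2|I_T|(\mathbb EX_t)^2}{2\,\mathbb EX_t^2}\Big)=e^{-\Omega(\ell d)}.\tag{10}$$
By (9), every outcome vector outside the event in (10) has probability at most $e^{-(1-\xi)^2\ell dR/\nu}$. Thus
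$$\Pr\nolimits_{\rm iid}\big[(y_t)_{t\in I_T}\in V\big]\le e^{-\Omega(\ell d)}+|V|e^{-(1-\xi)^2\ell dR/\nu}=e^{-\Omega(\ell d)}.$$
Applying (7) to the $\ell$ columns in $T$, and summing over the at most $K^\ell$ sets of size $\ell$, costs a factor $e^{O(\ell\ln d)}$. The sum over $\ell\ge1$ is $o(1)$. ∎

## Appendix B: Proof of Theorem 9

After the random column scaling, the dynamic range is at most $2\kappa$. Give each entry of $B$ an independent uniform *priority* in $[0,1]$. In each row, multiply the entry with the $i$th lowest priority by $(4\kappa)^i$.

If $\mathbf z$ has dynamic range at most $2\kappa$, the nonzero term of highest priority then determines the sign of each measurement. So the outcomes depend only on $\operatorname{sign}(\mathbf z)$. The block decoder now searches for a sparsest vector in $\{0,\pm1\}^N$ that is consistent with them.

In a block with at most $K$ support elements, two share an address with probability at most $K^2/N=o(1)$ as $d\to\infty$. We add this to $\epsilon_d'$. Lemma 2(b) is unaffected by the weights, and $H\ge G$. The proof of Theorem 3 therefore goes through once we prove Lemma 2(a) for this decoder and every $0<\rho<H(q)/\nu$.

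We keep the notation of Appendix A, with $\xi$ chosen so that $(1-\xi)^2H(q)/\nu>\rho$.

*Small $T$.* If $\ell\le\alpha K$, then $w\ge q^\alpha$. Since $\psi(w)\to\infty$ as $w\to1$, there is a constant $\alpha>0$ for which (9) holds with $H(q)$ in place of $R$ whenever $\ell\le\alpha K$. In the i.i.d. model the outcomes on $I_T$ still have law $\mu_w$, so Appendix A handles these sets.

*Large $T$.* For $\ell>\alpha K$ we use all the rows. Condition on the columns outside $S$, including their priorities, and let the columns in $S$ follow the i.i.d. model. Let $X_t$ be minus the logarithm of the conditional probability of $y_t$, given the entries and priorities of row $t$ on $S\setminus T$. These variables are i.i.d. and nonnegative. Their second moments are bounded by an absolute constant, since $y_t$ takes at most three values.

To bound their mean, order $S$ with $T$ last. Let $W_i$ consist of the priority and the sign in $\{0,\pm1\}$ of the $i$th term in row $t$. The $W_i$ are i.i.d., and $y_t$ is a symmetric function of them. Hence the mutual informations
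$$I(W_i;y_t\mid W_1,\dots,W_{i-1})=I(W_i;\,y_t,W_1,\dots,W_{i-1})$$
are nondecreasing in $i$. They sum to $H((1-p)^{|S|})$, and the last $\ell$ of them sum to $\mathbb EX_t$.

The function $H(w)/\ln(1/w)$ is nondecreasing, as it is the product of the nonnegative nondecreasing functions $H(w)/(1-w)$ and $(1-w)/\ln(1/w)$. Therefore
$$\mathbb EX_t\ge\frac\ell{|S|}H\big((1-p)^{|S|}\big)\ge\ell p\,\frac{H(q)}\nu=\Omega(1).$$
The tail bound in (10), applied to all $m_0$ rows, gives $\sum_tX_t\ge(1-\xi)\ell dH(q)/\nu$ except with probability $e^{-\Omega(d^3)}$.

Given the columns outside $T$, the competing sign vectors produce at most $2^K(N+1)^\ell$ outcome vectors. So the probability that one of them matches is at most
$$e^{-\Omega(d^3)}+2^K(N+1)^\ell e^{-(1-\xi)\ell dH(q)/\nu}=e^{-\Omega(d^3)}.$$
Applying (7) to the columns in $S$ and summing over $T$ costs a factor $e^{O(d^2\ln d)}$, so the total is $o(1)$. ∎
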